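# Knapsack Problems with Smooth Sigmoid Utilities: Fast Approximation Schemes via Exponential Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the division of a budget among $N$ items with smooth sigmoid utilities. Smoothness is measured by a dimensionless parameter $\kappa$ that bounds the relative size of the derivatives up to a fixed order $r\ge2$. We give a randomized algorithm that never exceeds the budget and, with high probability, is within a factor $1+\epsilon$ of the optimum. In a real-number model with function evaluations, its running time is
$$N\min\{\epsilon^{-1/2},\,\kappa\epsilon^{-1/r}\}+\kappa^2/\epsilon$$
up to logarithmic factors. We also show that $\Omega(N\epsilon^{-1/r})$ evaluations are necessary even for $\kappa=1$. For logistic, log-normal and drift-diffusion utilities with shape parameters in a fixed range, the running time is almost linear in $N+1/\epsilon$. The method replaces the budget constraint, exactly, by an exponential penalty.

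*Keywords:* sigmoid utility, S-curve, knapsack problem, approximation scheme, evaluation complexity, attention allocation

## 1. Introduction

An operator who inspects a camera feed learns little from a glance, much from a sustained look, and little more from a very long one. The return on attention is therefore S-shaped, as are the returns on advertising and bidding. Dividing a fixed amount of such a resource among competing tasks is the knapsack problem (KP) with sigmoid utilities. In this paper we ask how fast it can be solved to high accuracy when the utilities are smooth, as they are in the standard models of human decision-making.

Early treatments are due to Ginsberg [3] and to Freeland and Weinberg [4]. Ağralı and Geunes [2] prove NP-hardness and give an approximation scheme for discrete allocations. Udell and Boyd [5] develop a branch-and-bound method with exponential worst-case cost. Srivastava and Bullo [1, Theorem 4] obtain the factor $2+\epsilon$. Their algorithm takes $O(N^2)$ time if certain univariate global maximizations need only a constant number of evaluations.

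The factor $1+\epsilon$ is available from general methods: see [6] for concave utilities, and [7, 8] for multiple-choice and monotone utilities. Applied to a discretization, the merging procedure of Chan [9] takes $\tilde O(N/\epsilon^2)$ time. For the binary KP, that is, for step utilities, the bound $\tilde O(N+\epsilon^{-2})$ was reached in [10, 11]. Following the subquadratic algorithms of Alman and Vassilevska Williams [12], Chen, Lian, Mao and Zhang [13] improved it to $\tilde O(N+\epsilon^{-\rho})$. Here $\rho$ is the exponent of $(\min,+)$-convolution, for which they quote $1.961$. If the budget may be exceeded by a factor $1+\epsilon$, their exponent is $3/2+o(1)$. Convolution also reduces to the binary KP [14], so it is an inherent obstacle for step utilities.

We show that smoothness removes this obstacle. There are three contributions.

First, we transform the KP with smooth sigmoid utilities into an unconstrained problem with an exponential penalty. In the new problem only convex hulls of partial solutions matter, and these can be approximated with about $\kappa/\sqrt\epsilon$ points.

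Second, we obtain the running time in the abstract (Theorem 8). For fixed $\kappa$ it is nearly linear in $1/\epsilon$, with no budget violation and no fast convolution. In $\tilde O(N^2)$ time it gives the factor $1+\kappa^2/N^2$ when $N\ge2\kappa$, in place of $2+\epsilon$.

Third, we prove an unconditional lower bound (Proposition 4). For fixed $\kappa$ and $r$, it matches our running time up to logarithmic factors whenever $N\ge\epsilon^{-(1-1/r)}$.

Several ingredients have known origins. The transformation is a scale-invariant relative of the inf-sup convolutions of Lasry and Lions [16], and allocations are recovered by Kelly's proportional rule [17]. Knapsack problems with a convex cost in place of a capacity appear in [15]. Square-root bounds for polygonal approximation are classical [18]. The two-level random partition is Bringmann's [19], and our exchange argument is in the spirit of knapsack proximity results [10].

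Section 2 introduces the smoothness parameter and treats exponential penalties. Section 3 presents the lower bound and the algorithm, and Section 4 concludes. The main theorem is proved in the Appendix.

## 2. Smooth Sigmoid Functions and Exponential Penalties

This section defines smoothness, verifies it for three decision models, and solves an auxiliary maximization problem.

### 2.1. Smooth sigmoid functions

As in [1], a *sigmoid function* $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is Lipschitz and non-decreasing, convex on $[0,t^{\inf}]$, and concave on $[t^{\inf},\infty)$.

**Definition 1 (Smoothness).** Fix an integer $r\ge2$, a budget $T>0$ and a reference slope $\lambda>0$. For $\kappa\ge1$, the function $f$ is *$(\kappa,r)$-smooth* if it is $C^r$ on $(0,T]$ and
$$|t^{i-1}f^{(i)}(t)|\le\kappa^{i-1}\big(f'(t)+\lambda\big),\qquad 2\le i\le r,\quad 0<t\le T.$$

Every function that is $C^r$ on $[0,T]$ satisfies this for some $\kappa$. Throughout, implied constants may depend on $r$.

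### 2.2. Smoothness of decision-making models

The three models discussed in [1] are listed below. Each has a dimensionless *shape parameter* $\nu$. Here $\Phi$ is the standard normal distribution function and $W>0$ is a weight.

*Pew's model:* $f(t)=W/(1+e^{b-at})$ with $a>0$, and $\nu=\max\{b,0\}$.

*Log-normal model:* $f(t)=W\Phi((\ln t-\mu)/\sigma)$, and $\nu=1/\sigma$.

*Drift-diffusion model:* $f(t)=W\Phi((\beta t-\eta)/(\sigma\sqrt t))$, and $\nu=2\sqrt{\beta\eta}/\sigma$.

**Lemma 1 (Smoothness of the models).** *Let $\Lambda\ge2+\sup f'/\lambda$. For every fixed $r$, the first two models are $(\kappa,r)$-smooth with $\kappa=O((1+\nu)\log\Lambda)$, and the third with $\kappa=O((1+\nu)\log(\Lambda+1/\nu))$.*

*Proof.* Regard $k=\ln f'$ as a function of $\ln t$. For each model we find $v=v(t)\ge0$ and $K\ge2$ such that, with $Z=(1+\nu)(1+v)$,
$$|k^{(m)}|=O(Z^m)\quad(1\le m<r),\qquad f'=O(\lambda Ke^{-v}).$$
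The chain rule then gives $|t^{i-1}f^{(i)}|=O(Z^{i-1}f')$. If $v\le2\ln K$, then $Z=O((1+\nu)\log K)$. Otherwise $f'=O(\lambda e^{-v/2})$, so $Z^{i-1}f'=O((1+\nu)^{i-1}\lambda)$. Hence $\kappa=O((1+\nu)\log K)$.

In Pew's model $k^{(m)}=O((1+at)^m)$. Take $v=\max\{at-\nu,0\}$ and $K=\Lambda$.

In the log-normal model $f'=e^{-v}\sup f'$, where $v=((\ln t-\mu)/\sigma+\sigma)^2/2$. Take $K=\Lambda$.

In the third model put $t=(\eta/\beta)e^x$ and $z=\nu\sinh(x/2)$. Then
$$k=\mathrm{const}-z^2/2+\ln\cosh(x/2)-x.$$
Thus $k'=O(1+\nu|z|+z^2)$, and $k^{(m)}=O(1+\nu^2+z^2)$ for $m\ge2$. Also $f'(t)\le f'(\eta/\beta)(1+2|z|/\nu)^3e^{-z^2/2}$. Take $v=z^2/4$ and $K=\Lambda(1+1/\nu)^3$. □

### 2.3. Maximum of a sum subject to an exponential penalty

A *menu* is a finite non-empty set $M$ of pairs $(x,a)$ with $x\ge0$. Define the non-increasing function
$$R_M(y)=\max_{(x,a)\in M}\big(a-e^{x+y}\big).$$
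In the variable $e^y$ this is an upper envelope of lines. Each pair on the envelope is optimal on a closed interval of values of $y$. We call the finite endpoints of these intervals *breakpoints*. The change in the optimal $x$ at a breakpoint is its *jump*.

**Lemma 2 (Trimming).** *Given a menu $M$, a compact interval $J$ and $\eta>0$, one can find in $O(|M|\log(2|M|))$ time a menu $M'\subseteq M$, with all breakpoints in $J$, such that:*

(i) *$R_{M'}(y)\ge R_M(y+\eta)$ whenever $y+\eta\in J$;*

(ii) *if an interval of length $Y$ contains $k$ breakpoints of $M'$ with total jump $\xi$, then $k\le3+4\sqrt{\xi Y/\eta}$.*

*Proof.* Let $(x_0,a_0),\dots,(x_m,a_m)$ form the envelope over $J$, with $x_i$ increasing, and put $z_i=e^{x_i}$. The points $(z_i,a_i)$ form a concave chain. Its $i$-th edge has slope $e^{y_i}$, where $y_1>\dots>y_m$ lie in $J$. Keep vertex $0$. After keeping vertex $i<m$, keep the largest $j>i$ with
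$$(x_j-x_i)(y_{i+1}-y_j)\le\eta.$$
The index $j=i+1$ always qualifies. The breakpoints of $M'$ are the logarithms of the slopes of the resulting chords, and they lie in $J$.

For (i), consider a discarded vertex $l$ between kept vertices $i$ and $j$. Put $Z(\theta)=(z_i+e^\theta z_j)/(1+e^\theta)$. Then $z_l=Z(\theta_0)$ for $e^{\theta_0}=(z_l-z_i)/(z_j-z_l)$. The convex combination of vertices $i$ and $j$ with second coordinate $a_l$ has first coordinate $Z(\theta_1)$, where $e^{\theta_1}=(a_l-a_i)/(a_j-a_l)$.

The number $e^{\theta_1-\theta_0}$ is a ratio of two chord slopes, so $0\le\theta_1-\theta_0\le y_{i+1}-y_j$. Moreover,
$$(\ln Z)'(\theta)=\frac1{1+e^{-\theta-(x_j-x_i)}}-\frac1{1+e^{-\theta}}\le x_j-x_i.$$
Hence $Z(\theta_1)\le e^\eta z_l$, and $R_{M'}(y)\ge a_l-e^{x_l+y+\eta}$ for all $y$. This proves (i).

For (ii), take four consecutive chords, and let the second join $i$ to $j$. Their total jump is at least $x_{j+1}-x_i$, and their breakpoints span at least $y_{i+1}-y_{j+1}$. By maximality of $j$, the product of these two quantities exceeds $\eta$. The Cauchy–Schwarz inequality over $\lfloor k/4\rfloor$ disjoint groups of four gives $\lfloor k/4\rfloor\sqrt\eta\le\sqrt{\xi Y}$. □

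A *menu tree* is a binary tree with the following data. Each leaf $v$ has an explicit menu $M_v$ and a *width* $X_v>0$ that bounds its first coordinates. The menu of an internal node is either the Minkowski sum or the union of its children's menus. In both cases its width is the sum of their widths. A pair in the root menu arises by choosing one child at each union node reached and one pair at each leaf reached.

**Lemma 3 (Sums with an exponential penalty).** *Consider a menu tree with $n$ nodes and $m$ leaf pairs in total. Let $S\ge\max\{1,\sum_vX_v\}$, $\epsilon\in(0,1]$ and $\bar y\in\mathbb R$. Up to logarithmic factors, time $m+nS/\sqrt\epsilon+S^2/\epsilon$ suffices to find a root pair $(x,a)$, with the choices producing it, such that*
$$a-e^{x+\bar y}\ge R_{M_{\rm root}}(\bar y+\epsilon).$$

*Proof.* Put $J=[\bar y,\bar y+2S]$ and $\eta_v=\epsilon X_v/S$. Working upward, form a candidate menu at each node $v$ and trim it with parameter $\eta_v$ to obtain $M'_v$. The candidates are as follows:

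- at a leaf, its menu;
- at a union node, the pairs in its children's trimmed menus;
- at a sum node, the sums of one pair from each trimmed child menu whose optimality intervals are within distance $X_v$.

The restriction at a sum node loses nothing. If $(x',a')+(x'',a'')$ is an optimal sum at $y$, then the summands are optimal in their own menus at $y+x''$ and $y+x'$, respectively. These points are within distance $X_v$.

*Accuracy.* Let $e_v$ be the sum of the trimming parameters in the subtree of $v$. We claim that
$$R_{M'_v}(y)\ge R_{M_v}(y+e_v)\qquad\text{for }\bar y\le y\le\bar y+2S-X_v-e_v.\tag{1}$$
For leaves and union nodes this follows from Lemma 2(i), induction and monotonicity.

Let $v$ be a sum node with children $1,2$. Let $(x_1,a_1)+(x_2,a_2)$ attain the right side of (1), and put $y'=y+\eta_v$. Apply (1) to child $1$ at $y'+x_2+e_2$ to obtain $(x',a')\in M'_1$. Then apply it to child $2$ at $y'+x'$ to obtain $(x'',a'')\in M'_2$. Both arguments lie in the permitted ranges, and
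$$a'+a''-e^{x'+x''+y'}\ge a'+a_2-e^{x'+x_2+e_2+y'}\ge a_1+a_2-e^{x_1+x_2+y+e_v}.$$
Lemma 2(i) now gives (1). At the root, $e_v\le\epsilon$ and $y=\bar y$ is permitted.

*Time.* By Lemma 2(ii), every trimmed menu has $O(S/\sqrt\epsilon)$ pairs. At a sum node, the number of intersecting pairs of intervals is therefore $O(S/\sqrt\epsilon)$. Every other candidate is determined by two breakpoints within distance $X_v$.

Cut the line into segments of length $X_v$. If segment $i$ contains $k_i$ breakpoints of child $1$ with total jump $\xi_i$, then $\sum_i\xi_i\le X_1$, and Lemma 2(ii) gives
$$\sum_ik_i^2\le18|M'_1|+\frac{32X_v}{\eta_1}\sum_i\xi_i\le18|M'_1|+\frac{32SX_v}{\epsilon}.$$
The same holds for child $2$. Only equal or adjacent segments interact, so there are $O(S/\sqrt\epsilon+SX_v/\epsilon)$ candidates, and a sweep lists them. Summing over $v$ gives the time bound. Pointers recover the choices. □

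## 3. Knapsack Problem with Smooth Sigmoid Utilities

We state the problem and a lower bound, and then reduce the problem to Lemma 3.

### 3.1. KP with Smooth Sigmoid Utilities: Problem Description

Given sigmoid functions $f_1,\dots,f_N$ and a budget $T$, the problem is
$$\underset{\boldsymbol t\ge0}{\text{maximize}}\ \sum_{\ell=1}^Nf_\ell(t_\ell)\qquad\text{subject to}\quad\sum_{\ell=1}^Nt_\ell\le T.\tag{2}$$
We subtract $f_\ell(0)$ from each utility, which only strengthens a multiplicative guarantee. Let $\mathrm{OPT}$ be the resulting optimum, and exclude the trivial case $\mathrm{OPT}=0$.

The instance is *$(\kappa,r)$-smooth* if each utility is, with $\lambda=\mathrm{OPT}/T$. Put $\alpha_{\max}=\max_\ell\sup f'_\ell$ and $\Lambda=2+\alpha_{\max}T/\mathrm{OPT}$. The notation $\tilde O$ hides powers of $\log(N\kappa\Lambda/\epsilon)$.

The algorithm is given $\kappa$ and the inflection points. We charge unit cost for evaluating $f_\ell$ or $f'_\ell$, for real arithmetic, for $\exp$, $\ln$ and the inverse of $xe^x$, and for solving algebraic equations of bounded degree.

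**Proposition 4 (Evaluation lower bound).** *Fix $r\ge2$. Let $N\ge2$ and let $\epsilon$ be sufficiently small. Suppose that an algorithm returns a feasible $(1+\epsilon)$-approximation with probability at least $2/3$ on every $(1,r)$-smooth instance with $\Lambda\le4$. Then it makes $\Omega(N\epsilon^{-1/r})$ evaluations in the worst case, even if an evaluation reveals all derivatives at a point.*

*Proof.* Let $T=1$. On $[0,1]$ put $f_1(t)=3t-t^2$, and $f_\ell(t)=t+t^2$ for $\ell\ge2$. Extend these to smooth sigmoid functions with slopes at most $4$. With $y=\sum_{\ell\ge2}t_\ell$, every feasible allocation has utility at most $f_1(1-y)+y+y^2=2$.

Fix a smooth function $B\ge0$, supported in $(0,1)$, with $\mu=B(1/2)>0$ and derivatives up to order $r$ bounded by $1/2$ in absolute value. Let $m=\Theta(\epsilon^{-1/r})$ be the largest integer with $\mu(2m)^{-r}>2\epsilon$. Divide $[1/2,1]$ into $m$ intervals of length $d=1/(2m)$.

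Choose uniformly an item $\ell\ge2$ and one of these intervals $[z,z+d]$. Add $d^rB((t-z)/d)$ to $f_\ell$. The new instance is $(1,r)$-smooth, has the same inflection points, and has $\mathrm{OPT}>2(1+\epsilon)$. A successful output must therefore have $t_\ell\in(z,z+d)$. A feasible output does this for at most one item–interval pair.

Fix the random bits of an algorithm making at most $Q$ evaluations, and run it on the unperturbed functions. Its evaluations and output meet at most $Q+1$ pairs. On every other perturbation it behaves identically and fails. Thus $Q+1\ge\frac23(N-1)m$. □

### 3.2. KP with Smooth Sigmoid Utilities: Approximation Algorithm

We first normalize the instance. Restrict each item to the allocations $0$ and $T2^{-i}$, $0\le i\le\lceil\log_2N\rceil$. Let $U$ be the value of the linear relaxation of this multiple-choice KP with budget $3T$. The greedy method computes $U$ in $\tilde O(N)$ time.

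Rounding an optimal allocation upward shows that $U\ge\mathrm{OPT}$. With budget $T$, the greedy solution splits at most one item and so has value at most $2\,\mathrm{OPT}$. Concavity in the budget then gives $U\le6\,\mathrm{OPT}$.

Scale so that $T=U=1$, and replace $\Lambda$ by the number $2+\alpha_{\max}$, which is no larger. Put $g_\ell(t)=f_\ell(t)+t$ on $[0,1]$, and continue $g_\ell$ along its tangent beyond $1$. For all $t,t'>0$,
$$1\le g'_\ell\le\Lambda,\qquad\Big|\ln\frac{g'_\ell(t')}{g'_\ell(t)}\Big|\le\kappa\Big|\ln\frac{t'}t\Big|,\qquad tg'_\ell(t)\le(\kappa+1)g_\ell(t).\tag{3}$$
The last inequality follows by integrating $g'_\ell(t')\ge g'_\ell(t)(t'/t)^\kappa$ over $t'\in(0,t)$.

From now on an allocation has total exactly $1$. The maximum of $\sum_\ell g_\ell(t_\ell)$ is $V=1+\mathrm{OPT}\le2$. Since $\mathrm{OPT}\ge1/6$, it suffices to attain $V-O(\epsilon)$.

The function $tg'_\ell(t)-g_\ell(t)$ starts at $0$, is non-decreasing up to the inflection point, and is non-increasing afterward. Within $[0,1]$ it is therefore non-negative exactly on an interval $[0,\tau_\ell]$. The ratio $g_\ell(t)/t$ is non-decreasing on $(0,\tau_\ell]$. The concave envelope $\hat g_\ell$ on $[0,1]$ is linear up to $\tau_\ell$ and equals $g_\ell$ from there on.

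We now introduce the penalty. Set
$$p=2\kappa+2,\qquad\psi(u)=\frac{e^{p(u-1)}}{p-1},\qquad s(u)=u\psi'(u)-\psi(u)=(pu-1)\psi(u).$$
The function $s$ is increasing on $[0,\infty)$, $s(1)=1$, and $(\ln s)'\ge p$ on $[1,\infty)$. Thus $\bar u=1+(\ln\Lambda)/p$ satisfies $s(\bar u)\ge\Lambda$. Define the utility of a *bid* $c>0$ by
$$\varphi_\ell(c)=\inf_{t>0}\big\{g_\ell(t)+t\psi(c/t)\big\},\qquad\varphi_\ell(0)=0.\tag{4}$$

**Lemma 5 (Bid utilities).** *Drop the index $\ell$, and put $u(t)=s^{-1}(g'(t))\in[1,\bar u]$ and $\chi(t)=tu(t)$.*

(i) *The map $\chi$ is an increasing, $2\bar u$-Lipschitz bijection of $(0,\infty)$. The $t$-derivative of the expression in (4) has the sign of $\chi(t)-c$.*

(ii) *We have $\varphi'(\chi(t))=\psi'(u(t))\in(0,2\Lambda]$, and $\ln\varphi'$ is $p$-Lipschitz as a function of $\ln c$.*

(iii) *If $\tau<1$, the concave envelope $\hat\varphi$ is linear on $[0,\gamma]$ and equals $\varphi$ at $0$ and on $[\gamma,\infty)$. Here $\gamma=\chi(\tau)\le\bar u\tau$, with $\chi(0)=0$.*

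*Proof.* For $t<t'$, (3) gives $p|u(t')-u(t)|\le\kappa\ln(t'/t)$. Since $u\ge1$ and $p\ge2\kappa$,
$$\tfrac12\ln(t'/t)\le\ln\big(\chi(t')/\chi(t)\big)\le\tfrac32\ln(t'/t).$$
The derivative in (4) equals $s(u(t))-s(c/t)$. This proves (i).

The unique minimizer in (4) is thus $\chi^{-1}(c)$. The envelope theorem gives $\varphi'=\psi'(u)=pg'/(pu-1)$. The two inequalities above give the Lipschitz bound in (ii).

Finally, at $c=\chi(t)$ we have $c\varphi'(c)-\varphi(c)=tg'(t)-g(t)$. Hence $\varphi(c)/c$ is non-decreasing up to $\gamma$, where the tangent passes through the origin. Beyond $\gamma$, the derivative $\varphi'$ is non-increasing because $g'$ is non-increasing beyond $\tau$. □

**Lemma 6 (Removing the budget constraint).**

(i) *For bids $c_\ell\ge0$ with sum $C>0$, the allocation $t_\ell=c_\ell/C$ satisfies $\sum_\ell g_\ell(t_\ell)\ge\sum_\ell\varphi_\ell(c_\ell)-\psi(C)$.*

(ii) *For every optimal allocation $\boldsymbol t^*$ there is $u^*\in[1,3/2]$ with $\psi(u^*)\le4/3$ such that the bids $c^*_\ell=u^*t^*_\ell$ satisfy*
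$$\sum_\ell\varphi_\ell(c^*_\ell)-\psi(u^*)=V.$$
*Moreover, $\varphi'_\ell(c^*_\ell)=p\psi(u^*)$ whenever $c^*_\ell>0$.*

*Proof.* For (i), sum the inequalities $\varphi_\ell(c_\ell)\le g_\ell(t_\ell)+t_\ell\psi(C)$.

For (ii), all items with $t^*_\ell>0$ have a common slope $g'_\ell(t^*_\ell)=\alpha$. Summing the last inequality of (3) gives $1\le\alpha\le(\kappa+1)V\le p$. Put $u^*=s^{-1}(\alpha)$. Then $u^*\le1+(\ln p)/p\le3/2$ and $\psi(u^*)=\alpha/(pu^*-1)\le4/3$. Since $c^*_\ell=\chi_\ell(t^*_\ell)$, Lemma 5 shows that the inequalities summed in (i) are equalities, and it also gives the derivative. □

To use Lemma 3 we need menus of small total width, and the sigmoid shape provides them. Let $\delta$ be the largest power of two not exceeding $\sqrt\epsilon/(p\bar u)$. Call an item *small* if $\tau_\ell<\delta$. Assign each other item to a *class* $w\in\{2\delta,4\delta,\dots,1\}$ with $w/2\le\tau_\ell\le w$. The signs of $tg'_\ell(t)-g_\ell(t)$ at powers of two determine such an assignment.

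For an item of class $w$, consider the increments $g_\ell(iw)-g_\ell((i-1)w)$, $1\le i\le1/w$. They are increments of $\hat g_\ell$, so they are non-increasing in $i$. Using a heap, select the $6/w$ largest increments in the class, or all of them if there are fewer, taking a prefix from each item. The *quota* $q_\ell$ is $w$ times the number of increments selected from item $\ell$.

**Lemma 7 (A bounded optimal allocation).** *There is an optimal allocation $\boldsymbol t^*$ such that, in every class $w$, at most $5/w$ items have $t^*_\ell>0$, and every item has $t^*_\ell\le q_\ell+2w$.*

*Proof.* Define the *excess* as the sum of $\max\{t_\ell-q_\ell-2w,0\}$ over all classes and their items. Among the optimal allocations of least excess, choose one with the smallest support.

Suppose that two items of class $w$ receive amounts in $(0,w/4]$. Give both amounts to the one with the larger ratio $g_\ell(t_\ell)/t_\ell$. The combined amount is at most $w/2\le\tau_\ell$, so the utility does not decrease. The excess is unchanged and the support shrinks, which is a contradiction. Hence at most $4/w+1\le5/w$ items of the class are used.

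Now suppose that $t_j>q_j+2w$. Item $j$ has an unselected increment, so the quotas in its class sum to $6$. Some item $i$ of the class has $t_i+w\le q_i$. Otherwise every item with positive quota would be used, and the quotas would sum to less than $1+w(5/w)=6$.

Move the amount $w$ from $j$ to $i$. Both utilities agree with their envelopes on $[w,1]$. By concavity, the gain is at least $\hat g_i(q_i)-\hat g_i(q_i-w)$, which is a selected increment. The loss is at most $\hat g_j(q_j+w)-\hat g_j(q_j)$, which is an unselected one. The allocation stays optimal and its excess falls, again a contradiction. □

A *block* is a non-empty set $B$ of items, together with a *cap*. At most one of its items will be used. Put $g_B=\max_{\ell\in B}g_\ell$ and define $\varphi_B$ from $g_B$ by (4). Then $\varphi_B\ge\varphi_\ell$ for $\ell\in B$, and Lemma 6(i) holds with blocks in place of items.

Let $c_0=\epsilon\delta/N$, $\omega=\sqrt\epsilon/p$ and $\Gamma=\{c_0e^{i\omega}:i\in\mathbb Z_{\ge0}\}$. The algorithm uses lower estimates $\tilde\varphi_B$ for the blocks and $\tilde A$ for the small items taken together. These are constructed in Lemmas 11 and 12.

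> **Algorithm 1: KP with Smooth Sigmoid Utilities**
>
> **Input:** $f_1,\dots,f_N$, $T$, $\kappa$, $\epsilon$. **Output:** a feasible allocation.
>
> 1. Normalize, and compute the classes and quotas. Put $L=\lceil\log_2(3N/\epsilon)\rceil$.
> 2. In each class $w$, make every item with $q_\ell>0$ a block with cap $q_\ell+2w$.
> 3. Distribute the other items of class $w$ independently and uniformly among $5/w$ groups. For each group, draw $L$ independent uniform assignments of its items to $L^2$ blocks with cap $2w$. Omit empty sets.
> 4. Give a block $B$ with cap $b$ a leaf of width $2pb$. Its menu consists of $(0,0)$ and the pairs $(pc,\tilde\varphi_B(c))$ with $c\in\Gamma$, $c\le2b$.
> 5. Give the small items, if any, one leaf of width $2p$. Its menu consists of the pairs $(pc,\tilde A(c))$, where $c\in[0,2]$ is a multiple of $\epsilon/p$.
> 6. For each group, take the sum over the blocks of each assignment and then the union over its $L$ assignments. Sum these unions with the remaining leaves. Use balanced binary trees throughout.
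> 7. Apply Lemma 3 with $\bar y=\ln\psi(0)+\epsilon$.
> 8. Expand the bid of the small items into at most three bid vectors by Lemma 12(ii). For each vector, divide the budget in proportion to all the bids, giving each block's share to its best item at that share. Return the best allocation. If all bids vanish, use any feasible allocation.

**Theorem 8 (KP with smooth sigmoid utilities).** *Fix $r\ge2$, and let $0<\epsilon\le1/3$. Run Algorithm 1 on a $(\kappa,r)$-smooth instance of (2), with $\epsilon$ divided by a suitable constant. In the model of Section 3.1:*

(i) *the output is always feasible, and with probability at least $1-\epsilon$ its utility is at least $\mathrm{OPT}/(1+\epsilon)$;*

(ii) *the running time is*
$$\tilde O\Big(N\min\{\epsilon^{-1/2},\,\kappa\epsilon^{-1/r}\}+\frac{\kappa^2}{\epsilon}\Big).$$

The proof is given in the Appendix.

**Corollary 9 (Decision-making models).** *Suppose that each utility follows one of the models of Section 2.2, with shape parameter at most $\nu$ and arbitrary weight and time scale. For every fixed $\theta>0$, the guarantee of Theorem 8(i) can be achieved in time*
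$$\tilde O\big((1+\nu)N\epsilon^{-\theta}+(1+\nu)^2/\epsilon\big).$$
*For drift-diffusion utilities, $\tilde O$ also hides logarithms of the reciprocal shape parameters.*

*Proof.* Combine Lemma 1 and Theorem 8 with $r\ge\max\{2,1/\theta\}$. □

**Remark 1 (Scope).** Theorem 8 applies to every instance whose utilities are $C^2$ on $[0,T]$. It does not cover utilities with corners, which [1] permits, or the binary KP. As utilities approach step functions, $\kappa$ grows without bound and the general schemes cited in Section 1 become faster.

## 4. Conclusions and Future Directions

For smooth sigmoid utilities, the budget constraint can be exchanged for an exponential penalty without changing the optimum. This yields an approximation scheme whose cost, for fixed $\kappa$, is nearly linear in $1/\epsilon$ and is optimal up to logarithmic factors when $N\ge\epsilon^{-(1-1/r)}$.

We do not know whether the term $\kappa^2/\epsilon$ is necessary for smaller $N$. It also remains to remove the randomness, which enters only in step 3, and to treat several budget constraints.

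## Appendix

We use three standard facts.

- *Envelopes* [20]. The upper envelope of $k$ algebraic functions of bounded degree, each continuous on its own interval, has $k\,\mathrm{polylog}\,k$ arcs and can be computed in that time.
- *Koebe's growth theorem* [21]. If $F$ is holomorphic and injective on the unit disc with $F(0)=0$, then
$$\frac{|F'(0)|\,|z|}{(1+|z|)^2}\le|F(z)|\le\frac{|F'(0)|\,|z|}{(1-|z|)^2}.$$
- *Hoeffding's lemma.* If a random variable $Z$ lies in an interval of length $d$, then $\mathbb Ee^{pZ}\le e^{p\mathbb EZ+p^2d^2/8}$.

Write $P=N\min\{\epsilon^{-1/2},\kappa\epsilon^{-1/r}\}$.

### A-1. Menus of the blocks

**Lemma 10 (Polynomial surrogates).** *In $\tilde O(P)$ time one can construct piecewise polynomials $\tilde g_\ell$ of bounded degree, with $\tilde O(P)$ pieces in total, such that $\tilde g_\ell=g_\ell$ on $[1,\infty)$ and*
$$(1-\epsilon)g_\ell-\epsilon/N\le\tilde g_\ell\le g_\ell.\tag{5}$$

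*Proof.* Drop the index. Put $\tilde g=0$ on $[0,t_0]$, where $t_0=\epsilon/(N\Lambda)$. On $[t_0,1]$ use the cheaper of the following two constructions. Where pieces meet, take the larger value.

For the first construction, split at the inflection point. Then repeatedly bisect every interval on which $g$ or $g'$ changes by a factor above $1+\sqrt\epsilon$. The total variation of $\ln g$ and $\ln g'$ is $\tilde O(1)$, so $\tilde O(\epsilon^{-1/2})$ intervals are bisected at each depth. By (3), both logarithms are $(\kappa+1)/t_0$-Lipschitz, so the depth is logarithmic.

On a final interval $[t_1,t_2]$, let $m$ be the smaller endpoint slope and put $\tilde g(t)=g(t_1)+m(t-t_1)$. Then
$$0\le g(t)-\tilde g(t)\le\sqrt\epsilon\,m(t-t_1)\le\sqrt\epsilon\,\big(g(t)-g(t_1)\big)\le\epsilon g(t).$$

For the second construction, use $\tilde O(\kappa\epsilon^{-1/r})$ intervals $[t_1,t_2]$ with $t_2/t_1\le1+\epsilon^{1/r}/(4\kappa)$. By (3), $g(t_2)\le2g(t_1)$. By smoothness and (3), $t^r|g^{(r)}(t)|\le2\kappa^rg(t)$. Lagrange interpolation at $r$ points therefore has error at most $4\epsilon g(t_1)/(4^rr!)\le\epsilon g(t_1)/2$. Subtract $\epsilon g(t_1)/2$ from the interpolant. □

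**Lemma 11 (Block estimates).** *After $\tilde O(P)$ preprocessing, one can compute in $\tilde O(1)$ time, for any block $B$ and any bid $c$ in step 4, a number $\tilde\varphi_B(c)$ with*
$$(1-\epsilon)\varphi_B(c)-2\epsilon/N\le\tilde\varphi_B(c)\le\varphi_B(c).$$

*Proof.* Compute the upper envelope of the surrogates in each block. An item lies in at most $L$ blocks, so this takes $\tilde O(P)$ time. For any $t$, binary search now finds a *leader* $\ell\in B$ maximizing $\tilde g_\ell(t)$. By (5), the leader satisfies $g_\ell(t)\ge(1-\epsilon)g_B(t)-\epsilon/N$.

Put $G_\ell(t)=g_\ell(t)+t\psi(c/t)$. Starting from $[c/\bar u,c]$, bisection maintains an interval $[t_-,t_+]$ whose endpoint leaders $\ell_-,\ell_+$ satisfy
$$G'_{\ell_-}(t_-)\le0\le G'_{\ell_+}(t_+).$$
Stop when $t_+-t_-\le\epsilon/(N\Lambda)$, and put $m=\min\{G_{\ell_-}(t_-),G_{\ell_+}(t_+)\}$.

The leader property gives $m\ge(1-\epsilon)\varphi_B(c)-\epsilon/N$. By Lemma 5(i), $G_{\ell_-}\ge m$ to the left of the interval and $G_{\ell_+}\ge m$ to its right. Inside the interval $G'_{\ell_+}\le\Lambda$, so $G_{\ell_+}\ge m-\epsilon/N$ there. Hence $\varphi_B(c)\ge m-\epsilon/N$, and we return $m-\epsilon/N$. □

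### A-2. Menu of the small items

In this subsection $\ell$ ranges over the small items. Let $u_0=s^{-1}(\max_\ell g'_\ell(1))$. For $u\in[u_0,\bar u]$ put
$$h_\ell(u)=\max_{t\ge0}\{g_\ell(t)-s(u)t\},\qquad H(u)=\sum_\ell h_\ell(u).$$
Each maximum is attained in $[0,1]$. By (4) and Lemma 5(i),
$$\varphi_\ell(ut)-\psi'(u)ut\le g_\ell(t)-s(u)t,\tag{6}$$
with equality if $t=0$ or $g'_\ell(t)=s(u)$. Consequently $h_\ell(u)=\max_{c\ge0}\{\varphi_\ell(c)-\psi'(u)c\}$, and a maximizer $t$ gives the maximizer $c=ut$. Define
$$A(c)=\min_{u_0\le u\le\bar u}\{H(u)+\psi'(u)c\}.$$

**Lemma 12 (Small items).**

(i) *In $\tilde O(P+p/\epsilon)$ time one can compute $\tilde A(c)\le A(c)$ for all bids $c$ in step 5, such that*
$$\tilde A(c)\ge(1-2\epsilon)\sum_\ell\varphi_\ell(c_\ell)-2\epsilon\qquad\text{whenever }\sum_\ell c_\ell\le c.$$

(ii) *Given $c\in[0,2]$, one can compute in $\tilde O(N)$ time at most three bid vectors such that some distribution on them satisfies*
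$$\mathbb E\sum_\ell\varphi_\ell(c_\ell)\ge A(c)-\epsilon,\qquad\mathbb E\,e^{p\sum_\ell c_\ell}\le e^{pc+\epsilon}.$$

*Proof of (i).* Let $\mathcal U$ be a grid on $[u_0,\bar u]$ that contains both endpoints, has spacing at most $\epsilon/p$, and has $\tilde O(1/\epsilon)$ points. For $\alpha\in[s(u_0),s(\bar u)]$ put
$$k_\ell(\alpha)=\max_{t\ge0}\{\tilde g_\ell(t)-\alpha t\}.$$
This maximum is attained in $[0,1]$, so $k_\ell$ is $1$-Lipschitz. We first evaluate $\sum_\ell k_\ell(s(u))$ approximately on all of $\mathcal U$.

Each polynomial piece $\pi$ of $\tilde g_\ell$ contributes boundedly many algebraic arcs, and $k_\ell$ is their upper envelope. An endpoint of the piece contributes a line. An interval on which $\pi''<0$ contributes $\pi(t(\alpha))-\alpha t(\alpha)$, where $\pi'(t(\alpha))=\alpha$. Compute these envelopes, which have $\tilde O(P)$ arcs in total.

Let $\zeta=\epsilon/(4N)$. Bisect the domain of each non-linear arc until every subinterval $I$ either has length at most $\zeta$, or is at distance at least $2|I|$ from the real parts of all complex critical values of $\pi'$. This gives logarithmically many subintervals per arc. In the first case, a constant approximates $k_\ell$ on $I$ within $\zeta$.

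In the second case, the disc of radius $2|I|$ about the midpoint of $I$ contains no critical value. So $t(\alpha)$ extends to an injective holomorphic function on this disc. Since $t(I)\subseteq[0,1]$, Koebe's theorem, applied at relative radii $1/4$ and $1/2$, gives $|t(\alpha)|\le14$ on the concentric disc of radius $|I|$. As $k'_\ell=-t(\alpha)$ on $I$, Cauchy's estimates show that a Taylor polynomial of logarithmic degree approximates $k_\ell$ on $I$ within $\zeta$. Power series inversion computes it in $\tilde O(1)$ time.

Sweep over $\alpha$ while maintaining the sum of the current polynomials, and subtract $N\zeta$. In $\tilde O(P+1/\epsilon)$ time this gives numbers $\tilde H(u)$, $u\in\mathcal U$, with
$$\sum_\ell k_\ell(s(u))-\epsilon\le\tilde H(u)\le\sum_\ell k_\ell(s(u))\le H(u).$$
Set
$$\tilde A(c)=e^{-\epsilon}\min_{u\in\mathcal U}\{\tilde H(u)+\psi'(u)c\}.$$
This is an envelope of lines, so all required values are found within the time bound.

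Rounding $u$ up to the grid does not increase $H\ge0$, and it multiplies $\psi'$ by at most $e^\epsilon$. Hence $\tilde A\le A$. For the lower bound, take $t=c_\ell/u$ in the definition of $k_\ell$ and use (5):
$$k_\ell(s(u))+\psi'(u)c_\ell\ge\tilde g_\ell(t)+t\psi(u)\ge(1-\epsilon)\varphi_\ell(c_\ell)-\epsilon/N.$$
Summing over $\ell$ proves (i).

*Proof of (ii).* Again let $\zeta=\epsilon/(4N)$. Call a bid $d$ *$\zeta$-optimal at $u$* for item $\ell$ if $\varphi_\ell(d)-\psi'(u)d\ge h_\ell(u)-\zeta$.

Such a bid in $[0,\bar u]$ can be found in $\tilde O(1)$ time. Use bisection to approximate a solution of $g'_\ell(t)=s(u)$ on the concave part of $[0,1]$. Choose $ut$ if $g_\ell(t)-s(u)t>0$. Choose $0$ if this fails or if there is no solution. By the equality case of (6) and the Lipschitz bounds on $g_\ell$ and $\varphi_\ell$, logarithmically many bisection steps suffice.

At $u=\bar u$ the zero vector is optimal. At $u=u_0$, an item with $g'_\ell(1)=s(u_0)$ attains $h_\ell$ at every $t\ge1$, because $\tau_\ell<1$. We may give that item the bid $2u_0\ge c$.

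Bisection on $u$ therefore yields $\zeta$-optimal vectors at two points $u,u'$, with sums on opposite sides of $c$ and $|\psi'(u)-\psi'(u')|\le\zeta/(2\bar u)$. All their coordinates are at most $2\bar u$, as are suitable exact maximizers. So both vectors are coordinatewise $3\zeta$-optimal at $u$.

Change one vector into the other continuously, one coordinate at a time, and stop when the sum equals $c$. In the resulting vector $\boldsymbol d$, every coordinate except one, $d_j$, is $3\zeta$-optimal. The coordinate $d_j$ lies between two $3\zeta$-optimal bids. Therefore
$$\hat\varphi_j(d_j)+\sum_{\ell\ne j}\varphi_\ell(d_\ell)\ge H(u)+\psi'(u)c-3N\zeta\ge A(c)-3N\zeta.$$

If $d_j\ge\gamma_j$, then $\boldsymbol d$ itself suffices by Lemma 5(iii). Otherwise replace $d_j$ by a random element of $\{0,\gamma_j\}$ with mean $d_j$. Its expected utility is $\hat\varphi_j(d_j)$. Since $p\gamma_j\le p\bar u\delta\le\sqrt\epsilon$, Hoeffding's lemma gives the exponential bound.

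Finally, bisection for $\tau_j$ gives $\tilde\gamma_j\ge0$ with $0\le\gamma_j-\tilde\gamma_j\le\zeta/(2\Lambda)$. Using $\tilde\gamma_j$ in place of $\gamma_j$ loses at most $\zeta$ in utility and does not increase the exponential. Output the three vectors with $j$-th coordinate $d_j$, $0$ and $\tilde\gamma_j$. □

### A-3. Proof of Theorem 8

Fix $\boldsymbol t^*$ as in Lemma 7, and let $u^*$ and $\boldsymbol c^*$ be as in Lemma 6(ii). Call an item *used* if $t^*_\ell>0$.

*Separation of the used items.* Class $w$ has $5/w$ groups and at most $5/w$ used items. A given used item therefore shares its group with $L$ or more other used items with probability at most $1/L!\le2^{1-L}$. If a group has at most $L$ used items, one assignment puts them in distinct blocks with probability at least $1/2$. Thus, except with probability $3N2^{-L}\le\epsilon$, every group has an assignment that separates its used items. Assume that this event occurs.

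*A good pair in the root menu.* Choose a separating assignment in every group. Each used item that is not small then lies in a block with no other used item. By Lemma 7, the cap $b$ of that block is at least $t^*_\ell$.

Round the bids of these items independently, as follows. If $c^*_\ell<c_0$, put $c'_\ell=c_0$. Otherwise let $c'_\ell$ be one of the two neighboring points of $\Gamma$, chosen so that its mean is $c^*_\ell$. Since $c_0\le b$, $c^*_\ell\le3b/2$ and $e^\omega\le4/3$, the rounded bid is in the block's menu. Give the remaining blocks the bid $0$. Round the total bid of the small items up to a multiple of $\epsilon/p$.

Rounding up to $c_0$ loses no utility. In the random case the two grid points are at most $2\omega c^*_\ell$ apart. Lemmas 5(ii) and 6(ii), together with $p\omega=\sqrt\epsilon\le1$, give
$$\mathbb E\varphi_\ell(c'_\ell)\ge\varphi_\ell(c^*_\ell)-\varphi'_\ell(c^*_\ell)(e^{p\omega}-1)\,2\omega c^*_\ell\ge\varphi_\ell(c^*_\ell)-\tfrac{16}3\epsilon c^*_\ell.$$
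The total expected loss is at most $8\epsilon$.

Let $C'$ be the total rounded bid. By independence and Hoeffding's lemma, the random rounding multiplies the expected penalty by at most $\exp(\epsilon\sum_\ell(c^*_\ell)^2/2)\le e^{2\epsilon}$. The two kinds of upward rounding each contribute a factor of at most $e^\epsilon$. Hence
$$\mathbb E\psi(C')\le e^{4\epsilon}\psi(u^*).$$

We have $\sum_\ell\varphi_\ell(c^*_\ell)=V+\psi(u^*)\le10/3$. So, by Lemmas 11 and 12(i), the resulting root pair $(pC',a')$ satisfies $\mathbb Ea'\ge V+\psi(u^*)-O(\epsilon)$. Since $e^{pC+\ln\psi(0)}=\psi(C)$,
$$R_{M_{\rm root}}(\bar y+\epsilon)\ge\mathbb E\big[a'-e^{2\epsilon}\psi(C')\big]\ge V-O(\epsilon).$$

*Recovery of an allocation.* By Lemma 3, step 7 finds bids $c_B$ for pairwise disjoint blocks and a bid $c$ for the small items. Let $C$ be their total. The menu values are lower estimates, so
$$\sum_B\varphi_B(c_B)+A(c)-e^\epsilon\psi(C)\ge V-O(\epsilon),$$
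where $A(c)$ is omitted if there are no small items.

Under the distribution of Lemma 12(ii), the expected penalty is at most $e^\epsilon\psi(C)$. One of the vectors in step 8 therefore has bid utility minus penalty at least $V-O(\epsilon)$. For small $\epsilon$ this is positive, so its total bid is non-zero. By Lemma 6(i), the proportional allocation satisfies $\sum_\ell g_\ell(t_\ell)\ge V-O(\epsilon)$. Equivalently, $\sum_\ell f_\ell(t_\ell)\ge\mathrm{OPT}-O(\epsilon)$.

Because $\mathrm{OPT}\ge1/6$, dividing $\epsilon$ by a constant gives the factor in (i). Feasibility holds for all random choices.

*Running time.* Steps 1–3 take $\tilde O(N+1/\delta)$ time, and $1/\delta=\tilde O(p/\sqrt\epsilon)$.

In class $w$, step 2 creates at most $6/w$ leaves, of total width at most $36p$. Step 3 creates at most $5L^3/w$ leaves, of total width at most $20pL^3$. There are logarithmically many classes, and the tree has logarithmic depth. Hence
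$$n=\tilde O(p/\sqrt\epsilon),\qquad S=\tilde O(p).$$

Each block menu has $\tilde O(p/\sqrt\epsilon)$ pairs, and the menu of the small items has $O(p/\epsilon)$ pairs. Thus $m=\tilde O(p^2/\epsilon)$. By Lemmas 10–12, all leaf menus are built in $\tilde O(P+p^2/\epsilon)$ time. Step 7 takes $\tilde O(p^2/\epsilon)$ time by Lemma 3, and step 8 takes $\tilde O(N+n)$ time. Since $p\le4\kappa$, statement (ii) follows. □
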